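\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=purple]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\dof}{dof}
\newcommand{\Cstab}{C_{\mathsf{stab}}}
\newcommand{\amax}{a_{\mathsf{max}}}
\newcommand{\eL}{\varepsilon_{\mathrm{loc}}}
\newcommand{\eG}{\varepsilon_{\mathrm{glob}}}
\newcommand{\sL}{\sigma_{\mathrm{loc}}}
\newcommand{\sG}{\sigma_{\mathrm{glob}}}
\newcommand{\nk}[1]{\|#1\|_{1,k}}
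\newcommand{\ns}[1]{\|#1\|_{*}}
\newcommand{\res}[1]{\|\mathbf r^{(#1)}\|_{\mathbf D_k}}

\begin{document}

\title{Additive Schwarz with the $H_k$-GenEO coarse space for the Helmholtz problem: large subdomains with thin overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The published theory of the two-level additive Schwarz preconditioner with the $H_k$-GenEO coarse space requires subdomains of diameter $O(1/k)$, where $k$ is the wavenumber, and an eigenvalue tolerance that grows with $k$. We prove a GMRES estimate for the same preconditioner with no upper bound on the subdomain size, so the local Dirichlet problems may be strongly indefinite. We assume instead that the overlap is thin relative to the distance from global and local resonance.

In particular, let both levels use one cover, obtained by adding a fixed number of element layers to a fixed partition, and let $k^2$ not be a Dirichlet eigenvalue of the domain or of any part. Then, for every fixed positive tolerance and all sufficiently fine meshes, the iteration count is bounded independently of $k$, of the $L^\infty$ diffusion coefficient, and of the number and size of the subdomains. How fine the mesh must be depends on these data.

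For box partitions and scalar Lipschitz coefficients the condition is explicit. Let $\delta$ be the overlap width and $1/\sigma$ the relative distance from discrete resonance. Then $O(1+\log\sigma)$ iterations suffice if $k\delta\sigma$ is small, and $O(1)$ if $k\delta\sigma^2$ is small. A one-dimensional example shows that the preconditioner can be singular when $k\delta\sigma$ is merely bounded.
\end{abstract}

\noindent\textbf{MSC Classes:} \texttt{65N22, 65N55, 65F10}

\section{Introduction}

We study the iterative solution of finite element systems for the indefinite problem
\begin{equation}\label{eq:problem}
-\diverg(A\nabla u)-k^2u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz polytope, and the symmetric coefficient $A$ is bounded and uniformly positive definite. The solver is GMRES with the classical two-level additive Schwarz preconditioner, which is the sum of Dirichlet solves on overlapping subdomains and one Galerkin solve in a coarse space. Our question is how large the subdomains may be.

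\bigskip\noindent
\textbf{Aim of the paper and literature review.}
The analysis of this preconditioner for indefinite problems originates with Cai and Widlund \cite{CW}. They take subdomains so small that the local problems are perturbations of coercive ones, control the coarse problem by the duality argument of Schatz \cite{Schatz}, and conclude with the field-of-values bound of \cite{EES}. The GenEO coarse spaces of \cite{GenEO}, which are built from local eigenproblems, were brought into this framework in \cite{BDGMS,DFL}. Dolean, Fry, Graham and Langer \cite{DFGL} then introduced $H_k$-GenEO, whose eigenproblems contain the indefinite operator. The most recent analysis of that method is \cite{CDFGL}. In these two papers the eigenproblems may be posed on large subdomains, but the local solves still need subdomains of diameter $O(1/k)$. The additive theory for polynomial coarse spaces \cite{GrS} also uses small subdomains.

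There are different theories for other preconditioners. Hybrid methods with a restricted first level are analysed in \cite{MASZ,GS,GST}. In particular, \cite{GST} allows large subdomains with absorbing local problems and generous overlap. The abstract theory of \cite{NP} combines a multiplicative coarse correction with a coarse space adapted to the local solvers. We know of no wavenumber-robust estimate for the fully additive method with indefinite local Dirichlet problems. Our aim is to prove one without altering the method of \cite{DFGL}.

\bigskip\noindent
\textbf{The main results of this paper.}
Write $H^f$ for the largest diameter of the subdomains used for local solves, $\tau$ for the smallest local eigenvalue left out of the coarse space, and $\Cstab$ for the stability constant of \eqref{eq:problem}. The following conditions for robust convergence are known, in each case under a further restriction on the mesh.
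\begin{itemize}
\item For positive semi-definite eigenproblems, \cite{BDGMS} requires $H^f\lesssim k^{-2}$ and $\tau\gtrsim(1+\Cstab)^2k^8$. Both powers of $k$ were improved in \cite{DFL}.
\item For $H_k$-GenEO, \cite[Theorem~3.1]{DFGL} and \cite{CDFGL} require
\begin{equation}\label{eq:old}
H^f\lesssim k^{-1}\qquad\text{and}\qquad\tau\gtrsim(1+\Cstab)^2k^2 .
\end{equation}
\end{itemize}
Theorem~\ref{thm:main} replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\eL^2\,\sL+\Theta\,\eG^2\,\sG\ \text{ small},\qquad \Theta:=C_f/\tau\ \text{ bounded}.
\end{equation}
The numbers $\sG$ and $\sL$ are the inverse inf-sup constants of the discrete problem on $\Omega$ and on the non-overlapped parts of the subdomains. The numbers $\eG,\eL\le1$ measure the thinness of the overlap. The constant $C_f$ compares the covers used on the two levels and equals $1$ if they coincide. Under \eqref{eq:new} and a mild restriction on $kh$, where $h$ is the mesh width, GMRES converges at a uniform rate after a delay that is at most logarithmic in $\sG+\sL$. This has the following consequences.
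\begin{itemize}
\item Suppose that the covers coincide and consist of a fixed partition extended by a fixed number of element layers. Away from global and local resonances, robust convergence holds on all sufficiently fine meshes for \emph{every} subdomain size and every fixed $\tau>0$ (Corollary~\ref{cor:any}).
\item For boxes with sides at least $1/k$ and scalar Lipschitz coefficients, \eqref{eq:new} follows from smallness of $k\delta(\sG+\sL)$, where $\delta$ is the overlap width (Corollary~\ref{cor:box}).
\item The power of $\sL$ in \eqref{eq:new} cannot be lowered (Proposition~\ref{prop:sharp}, in one dimension).
\item For bounded $C_f$, the conditions \eqref{eq:old} are recovered by inserting trivial bounds for $\eL$ and $\eG$ (Remark~\ref{rem:old}).
\end{itemize}

Two limitations should be kept in mind. Our residual bound has a constant in front and is not a contraction at every step. Moreover, our bound for the coarse dimension contains the number of unknowns in the overlap, which grows as the mesh is refined (Remark~\ref{rem:dim}).

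The proof splits off the functions that vanish on the overlap, as in substructuring \cite[Chapter~4]{TW}. On these the one-level operator is exactly the identity, however indefinite the local problems are. On the complement, a thin overlap has the effect that a small diameter has in \cite{CW}. We construct an inner product in which the preconditioned operator is close to a positive definite self-adjoint one. A polynomial of degree four then removes most of the cost of returning to the norm in which GMRES works.

\section{Background}

\subsection{The discrete problem}

\begin{assumption}\label{ass:coef}
We have $k>0$ and $|\xi|^2\le A(x)\xi\cdot\xi\le\amax|\xi|^2$ for all $\xi\in\mathbb R^d$ and almost all $x\in\Omega$. The space $V\subset H^1_0(\Omega)$ consists of Lagrange finite elements of degree $p$ on a conforming simplicial mesh of width $h$. Its nodes are $x_l$ and its nodal basis functions are $\phi_l$.
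\end{assumption}

For $D\subset\Omega$ let $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ be the $L^2(D)$ inner product and norm, and put
\[
(u,v)_{1,k,D}:=(A\nabla u,\nabla v)_D+k^2(u,v)_D,\qquad b_D(u,v):=(u,v)_{1,k,D}-2k^2(u,v)_D .
\]
The subscript $D$ is dropped when $D=\Omega$. We have $|b_D(u,v)|\le\|u\|_{1,k,D}\|v\|_{1,k,D}$. Let $\mathbf B$ and $\mathbf D_k$ be the matrices of $b$ and $(\cdot,\cdot)_{1,k}$ in the nodal basis. The system to be solved is $\mathbf B\mathbf u=\mathbf f$.

Define operators $K$ and $J=I-2K$ on $V$ by
\[
(Ku,v)_{1,k}=k^2(u,v),\qquad (Ju,v)_{1,k}=b(u,v)\qquad\text{for all }v\in V .
\]
They are self-adjoint in $(\cdot,\cdot)_{1,k}$. The eigenvalues of $J$ are $(\mu-k^2)/(\mu+k^2)\in(-1,1)$, where $\mu$ runs through the discrete Dirichlet eigenvalues of $-\diverg(A\nabla\,\cdot)$. If $b$ is non-degenerate on a subspace $Z$, then $T_Z$ denotes the $b$-orthogonal projector onto $Z$, defined by $b(T_Zu,z)=b(u,z)$ for $z\in Z$.

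\subsection{An inner product adapted to the indefinite form}

Fix a subspace $Y\subset V$, to be specified in Section~\ref{sec:dd}. Let $P_Y$ be the $(\cdot,\cdot)_{1,k}$-orthogonal projector onto $Y$, and write
\[
J_Y:=P_YJ|_Y,\qquad v^\circ:=v-P_Yv .
\]

\begin{assumption}\label{ass:inv}
The operators $J$ and $J_Y$ are invertible. We set $\sG:=\nk{J^{-1}}\ge1$ and $\sL:=\nk{J_Y^{-1}}\ge1$, with $\sL:=1$ if $Y=\{0\}$.
\end{assumption}

Let $U_\pm$ and $Y_\pm$ be the positive and negative spectral subspaces of $J$ and $J_Y$, and let $X:=\ker T_Y$. The next lemma constructs a fundamental decomposition, in the sense of indefinite inner product spaces \cite{Bognar}, that respects the splitting $V=X\oplus Y$.

\begin{lemma}\label{lem:krein}
Put $X_\pm:=\{x-T_Yx:\ x\in U_\pm,\ T_Yx\in Y_\mp\}$. Then $X=X_+\oplus X_-$. The spaces $X_+,X_-,Y_+,Y_-$ are mutually $b$-orthogonal, and $\pm b$ is positive definite on $V_\pm:=X_\pm\oplus Y_\pm$.

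Let $Q_-$ be the projector onto $V_-$ along $V_+$, and define
\[
\Sigma:=I-2Q_-,\qquad (u,v)_*:=b(\Sigma u,v).
\]
Then every $u\in V$ can be written as $u=x+y$ with $x\in V$, $y\in Y$ and
\begin{equation}\label{eq:rep}
\max\bigl\{\nk{Jx},\ \sG^{-1/2}\nk{x},\ \nk{J_Yy},\ \sL^{-1/2}\nk{y}\bigr\}\le\sqrt2\,\ns u .
\end{equation}
If $u\in X_-$, one can take $x\in U_-$.
\end{lemma}

\begin{proof}
For $x,x'\in V$ we have
\begin{equation}\label{eq:schur}
b(x-T_Yx,\,x'-T_Yx')=b(x,x')-b(T_Yx,T_Yx').
\end{equation}
Hence $X_+$ and $X_-$ are $b$-orthogonal. Moreover, if $0\ne x\in U_\pm$ and $T_Yx\in Y_\mp$, then $\pm b(x-T_Yx,x-T_Yx)>0$. Thus $\pm b$ is positive definite on $X_\pm$, and $x\mapsto x-T_Yx$ is injective on the set of such $x$. The requirement $T_Yx\in Y_\mp$ imposes $\dim Y_\pm$ linear conditions, so $\dim X_\pm\ge\dim U_\pm-\dim Y_\pm$. These two lower bounds add up to $\dim X$, which proves the first assertions.

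Given $u$, write $u-T_Yu=(x_+-T_Yx_+)+(x_--T_Yx_-)$ with $x_\pm$ as in the definition of $X_\pm$. Put $x:=x_++x_-$ and $y:=T_Yu-T_Yx$. By \eqref{eq:schur},
\[
\ns u^2=(|J|x,x)_{1,k}+(|J_Y|T_Yx,T_Yx)_{1,k}+(|J_Y|T_Yu,T_Yu)_{1,k}.
\]
So $(|J|x,x)_{1,k}$ and $(|J_Y|y,y)_{1,k}$ are at most $2\ns u^2$. Now use $J^2\le|J|$ and $I\le\sG|J|$, together with the corresponding inequalities for $J_Y$. If $u\in X_-$, then $x_+=0$.
\end{proof}

The four subspaces are also orthogonal in $(\cdot,\cdot)_*$. Hence $T_Y$ and $Q_-$ are $*$-orthogonal projectors, $\Sigma$ is a $*$-isometry, and
\begin{equation}\label{eq:dual}
b(u,v)=(\Sigma u,v)_*,\qquad \ns v=\max_{u\ne0}\frac{b(u,v)}{\ns u}.
\end{equation}

\subsection{Domain decomposition}\label{sec:dd}

As in \cite{DFGL}, there are two covers of $\Omega$ by unions of elements. The fine cover $\{\Omega^f_j\}_{j=1}^Q$ is used for the local solves, and the coarse cover $\{\Omega^c_i\}_{i=1}^N$ for the eigenproblems. They may coincide, and they need not be nested. No element lies in more than $\Lambda$ subdomains of either cover.

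Let $\dof(D):=\{l:\supp\phi_l\subset\overline D\}$. We require that, for each cover, every $l$ belongs to $\dof(D)$ for some subdomain $D$. We also require that every element of $\Omega_i^c$ contains a node on $\partial\Omega$ or a node $x_l$ with $l\in\dof(\Omega_i^c)$. Both properties hold if the subdomains arise from a partition by adding one or more layers of elements.

Let $V_j$ and $V_i^c$ be the spaces of functions in $V$ supported in $\overline{\Omega^f_j}$ and $\overline{\Omega^c_i}$. Given a coarse space $V_0\subset V$, let the columns of $\mathbf R_j^T$ represent a basis of $V_j$ for $j=0,\dots,Q$. The preconditioner is
\[
\mathbf M^{-1}:=\sum_{j=0}^Q\mathbf R_j^T(\mathbf R_j\mathbf B\mathbf R_j^T)^{-1}\mathbf R_j ,
\]
and $\mathbf M^{-1}\mathbf B$ represents the operator $T:=\sum_{j=0}^QT_j$, where $T_j:=T_{V_j}$. From now on sums over $j$ run from $1$ to $Q$.

Define the norm
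\[
[z]:=\min\Bigl\{\Bigl(\sum_j\nk{z_j}^2\Bigr)^{1/2}:\ z=\sum_jz_j,\ z_j\in V_j\Bigr\},
\]
which satisfies $\nk z\le\Lambda^{1/2}[z]$. Let $C_f\ge1$ be a constant such that
\begin{equation}\label{eq:Cf}
\Bigl[\sum_iv_i\Bigr]^2\le C_f\sum_i\nk{v_i}^2\qquad\text{for all }v_i\in V_i^c .
\end{equation}
If the covers coincide, we take $C_f=1$. Otherwise $C_f$ depends on the fine overlap and may be large. An inequality of this type is also used in the proof of \cite[Lemma~3.4]{DFGL}.

Let $\omega$ be the union of the elements that lie in at least two coarse subdomains. The space $Y$ is
\[
Y:=\bigoplus_jY_j,\qquad Y_j:=\{v\in V_j:\ v=0\text{ on }\omega\text{ and on }\Omega^f_{j'}\text{ for all }j'\ne j\}.
\]
For $j'\ne j$, the space $Y_j$ is orthogonal to $V_{j'}$ in both $b$ and $(\cdot,\cdot)_{1,k}$. Therefore $P_Y$ and $T_Y$ map $V_j$ into $Y_j$.

\begin{definition}[Overlap constants]\label{def:eps}
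Let $\eL,\eG\in[0,1]$ be the smallest numbers such that
\[
k\|v^\circ\|\le\eL\nk{v^\circ}\quad(v\in V_j,\ 1\le j\le Q),\qquad \|Kv\|_{1,k,\omega}\le\eG\,k\|v\|\quad(v\in V).
\]
\end{definition}

These two constants involve only the coercive form $(\cdot,\cdot)_{1,k}$, so they are insensitive to resonance.

\subsection[The Hk-GenEO coarse space]{The {\boldmath$H_k$}-GenEO coarse space}

Let $\widetilde V_i$ be the space of restrictions of $V$ to $\Omega_i^c$, and let $\mu_l:=\#\{i:l\in\dof(\Omega_i^c)\}\le\Lambda$. The partition of unity operators are
\[
\Xi_i:\widetilde V_i\to V_i^c,\qquad \Xi_iv:=\sum_{l\in\dof(\Omega_i^c)}\mu_l^{-1}v(x_l)\phi_l .
\]
We omit restriction symbols. Then $\sum_i\Xi_iv=v$, and hence $\Xi_iv=v$ on $\Omega_i^c\setminus\omega$. If $y\in Y$, then $\Xi_iy=y$ on all of $\Omega_i^c$. The $H_k$-GenEO eigenproblem \cite{DFGL} is
\begin{equation}\label{eq:gevp}
b_i(\xi,v)=\lambda\,c_i(\xi,v)\quad\text{for all }v\in\widetilde V_i,\qquad b_i:=b_{\Omega_i^c},\quad c_i(u,v):=(\Xi_iu,\Xi_iv)_{1,k}.
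\end{equation}

\begin{lemma}\label{lem:garding}
There are $c_0=c_0(d,p)>0$ and $\beta=\beta(d,p,\Lambda)$ such that $kh\le c_0$ implies
\begin{equation}\label{eq:garding}
\|v\|_{1,k,\Omega_i^c}^2\le2b_i(v,v)+\beta c_i(v,v)\qquad\text{for all }v\in\widetilde V_i .
\end{equation}
\end{lemma}

\begin{proof}
Every element $E\subset\Omega_i^c$ contains a node $x$ with $|v(x)|\le\Lambda|(\Xi_iv)(x)|$. Norm equivalence on the reference simplex gives, with $C=C(d,p)$,
\[
\|v\|_E^2\le C|E|\,|v(x)|^2+Ch^2\|\nabla v\|_E^2\le C^2\Lambda^2\|\Xi_iv\|_E^2+Ch^2\|\nabla v\|_E^2 .
\]
If $C(kh)^2\le1/4$, then $2k^2\|v\|_{\Omega_i^c}^2\le2C^2\Lambda^2c_i(v,v)+\frac12\|v\|_{1,k,\Omega_i^c}^2$. Adding $b_i(v,v)$ to both sides proves the claim.
\end{proof}

Assume $kh\le c_0$. Then $2b_i+\beta c_i$ is an inner product, so $\widetilde V_i$ has a basis $\{\xi^i_l\}$ that is orthogonal for both $b_i$ and $c_i$. Its members are eigenfunctions of \eqref{eq:gevp}, with eigenvalues $\lambda^i_1\le\lambda^i_2\le\dots\le\infty$. The value $\infty$ is assigned to the members of $\ker\Xi_i$, on which $b_i$ is positive definite.

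\begin{definition}[$H_k$-GenEO coarse space]
Choose $m_i$ with $\lambda^i_{m_i+1}>0$, this eigenvalue being read as $\infty$ if the list is exhausted. Set
\[
V_0:=\linspan\{\Xi_i\xi_l^i:\ l\le m_i,\ 1\le i\le N\},\qquad\tau:=\min_i\lambda^i_{m_i+1},\qquad\Theta:=C_f/\tau .
\]
\end{definition}

On the complementary local spaces $\mathcal E_i:=\linspan\{\xi^i_l:l>m_i\}$ we have
\begin{equation}\label{eq:high}
c_i(e,e)\le\tau^{-1}b_i(e,e),\qquad\|e\|_{1,k,\Omega_i^c}^2\le(2+\beta/\tau)\,b_i(e,e)\qquad(e\in\mathcal E_i).
\end{equation}

\section{The main result and the tools for its proof}

We state the theorem and derive its consequences first. The estimates needed to prove it occupy the rest of the section. Throughout, $\mathbf r^{(m)}$ denotes the $m$th residual of GMRES applied to $\mathbf M^{-1}\mathbf B\mathbf u=\mathbf M^{-1}\mathbf f$ in the $\mathbf D_k$ inner product.

\begin{theorem}[GMRES convergence]\label{thm:main}
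Let $\Theta_0>0$. There are $s_0,C_0>0$ and $n_0\in\mathbb N$, depending only on $d$, $p$, $\Lambda$ and $\Theta_0$, with the following property. Suppose that Assumptions~\ref{ass:coef} and \ref{ass:inv} hold, that $kh\le c_0$ and $\Theta\le\Theta_0$, and that
\begin{equation}\label{eq:s}
s:=\eL\,\sL^{1/2}+\Theta^{1/2}\eG\,\sG^{1/2}\le s_0 .
\end{equation}
Then all local and coarse matrices are invertible, and for all $m\ge0$
\begin{equation}\label{eq:gmres}
\res m\le C_0\,\kappa^2\,2^{-m/n_0}\,\res0,\qquad\kappa:=1+\eL\,\sL+\Theta^{1/2}\eG\,\sG .
\end{equation}
\end{theorem}

Since $\kappa\le1+s_0(\sL+\sG)^{1/2}$, the factor $\kappa^2$ costs at most $O(\log(\sL+\sG))$ iterations.

\begin{corollary}[Subdomains of any size]\label{cor:any}
Fix $k>0$, $\tau_0>0$, a coefficient $A$ as in Assumption~\ref{ass:coef}, and a partition of $\Omega$ into Lipschitz polytopes $\Omega_j'$. Suppose that $k^2$ is not a Dirichlet eigenvalue of $-\diverg(A\nabla\,\cdot)$ on $\Omega$ or on any $\Omega_j'$. Consider a shape-regular family of meshes that resolve the partition. Let both covers consist of the $\Omega'_j$ extended by a fixed number of element layers, and let $\tau\ge\tau_0$. Then there is $h_1>0$ such that, for $h<h_1$,
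\[
\res m\le4C_0\,2^{-m/n_0}\,\res0\qquad(m\ge0),
\]
where $C_0$ and $n_0$ depend only on $d$, $p$, $\Lambda$ and $\tau_0$.
\end{corollary}

\begin{proof}
Here $\Theta\le\Theta_0:=1/\tau_0$. It suffices to show that $\sG$ and $\sL$ stay bounded while $\eG,\eL\to0$ as $h\to0$, since then $s\le s_0$ and $\kappa\le2$ for small $h$.

Let $\mathcal K:L^2(\Omega)\to H^1_0(\Omega)$ be the continuous counterpart of $K$. It is compact, and Galerkin projectors converge strongly. Hence $K$, extended to $L^2(\Omega)$ by its defining formula, converges to $\mathcal K$ in the $L^2\to H^1$ operator norm. As $1/2$ is not an eigenvalue of $\mathcal K$, the spectrum of $K$ stays away from $1/2$, and $\sG$ is bounded. The space $Y_j$ lies in $H^1_0(\Omega_j')$ and, for small $h$, contains the interpolant of any given function in $C_c^\infty(\Omega_j')$. So the same argument bounds $\sL$.

The image of the unit ball under $\mathcal K$ is relatively compact in $H^1$, and $|\omega|\to0$. Therefore $\eG\to0$.

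If $\eL\not\to0$, there are an index $j$ and functions $v_h\in V_j$, along a sequence $h\to0$, with $v_h=v_h^\circ$, $\nk{v_h}=1$ and $\|v_h\|$ bounded below. A subsequence converges weakly in $H^1_0(\Omega)$ and strongly in $L^2(\Omega)$ to some $v\ne0$. This limit vanishes outside the Lipschitz domain $\Omega_j'$, so $v\in H^1_0(\Omega_j')$. It is also $(\cdot,\cdot)_{1,k}$-orthogonal to $C_c^\infty(\Omega_j')$. Hence $v=0$, a contradiction.
\end{proof}

\begin{corollary}[An explicit overlap condition]\label{cor:box}
Let $\Omega$ be a box, partitioned into boxes $\Omega_j'$ with sides at least $1/k$. Let $A=\alpha I$ with $|\nabla\alpha|\le Lk$, let the mesh be shape regular, and let Assumptions~\ref{ass:coef} and \ref{ass:inv} hold. Suppose that both covers consist of subdomains $\Omega_j$ with
\[
\Omega_j'\subset\Omega_j\subset\Omega_j^+:=\{x\in\Omega:\operatorname{dist}_\infty(x,\Omega_j')<\delta\},\qquad h\le\delta\le1/(10k).
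\]
Then
\begin{equation}\label{eq:box}
\eL^2+\eG^2\le Ck\delta .
\end{equation}
Consequently, if $\tau\ge\tau_0>0$ and $\sigma:=\sL+\sG$ satisfies $k\delta\sigma\le c$, then
\[
\res m\le C\,(1+k\delta\sigma^2)\,2^{-m/n_0}\,\res0\qquad(m\ge0).
\]
The positive constants $c$ and $C$ depend only on $d,p,\Lambda,\tau_0,\amax,L$ and the shape regularity.
\end{corollary}

\begin{proof}
Only \eqref{eq:box} needs proof. Let $D\subset\Omega$ be a box, let $k\|v\|_D=1$, and let $\psi\in H^1_0(D)$ solve $(\psi,w)_{1,k}=k^2(v,w)$ for all $w\in H^1_0(D)$. Then $\nk\psi\le1$ and $\alpha\Delta\psi=k^2(\psi-v)-\nabla\alpha\cdot\nabla\psi$. Expansion in sines gives $\|\nabla^2\psi\|_D\le\|\Delta\psi\|_D\le Ck$.

On an interval of length at least $1/k$ one has $\sup|g|^2\le C(k\|g\|^2+k^{-1}\|g'\|^2)$. Let $D'\subset D$ be a box with sides at least $1/k$, and let $S$ be its part within $5\delta$ of $\partial D'$. Applying the inequality to $\psi$ and $\nabla\psi$ in the direction normal to each face, as in \cite{DW}, we get
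\begin{equation}\label{eq:strip}
\|\psi\|_{1,k,S}^2\le C\delta\bigl(k\|\psi\|_{1,k,D'}^2+k^{-1}\|\nabla^2\psi\|_{D'}^2\bigr).
\end{equation}

For $\eG$, take $D=\Omega$ and sum \eqref{eq:strip} over $D'=\Omega_j'$. This gives $\|\psi\|^2_{1,k,\omega}\le Ck\delta$. C\'ea's lemma gives $\nk{\psi-Kv}\le Ckh$, so $\eG^2\le Ck\delta$.

For $\eL$, take $v=v^\circ\in V_j$ and $D=D'=\Omega_j^+$. Let $\chi$ be a smooth cutoff that vanishes within $4\delta$ of $\partial D$, equals $1$ on $D\setminus S$, and satisfies $|\nabla^r\chi|\le C\delta^{-r}$ for $r\le2$. The other subdomains meet $D$ only within $2\delta$ of $\partial D$, so the nodal interpolant $y$ of $\chi\psi$ belongs to $Y_j$. Since $\psi$ vanishes on $\partial D$, we have $\|\psi\|_S\le C\delta\|\nabla\psi\|_S$. Hence
\[
\nk{\psi-y}\le\nk{(1-\chi)\psi}+Ch\|\nabla^2(\chi\psi)\|_D\le C\bigl(\|\psi\|_{1,k,S}+kh\bigr)\le C(k\delta)^{1/2}.
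\]
Therefore $1=k^2\|v\|^2=(\psi-y,v)_{1,k}\le C(k\delta)^{1/2}\nk v$.
\end{proof}

With a fixed number of layers we have $\delta\sim h$, and the condition reads $kh\sigma\lesssim1$. This has the form of the classical Schatz condition for quasi-optimality of linear elements, imposed on the global problem and on the interior problems. The next result shows that some such condition is needed.

\begin{proposition}[Sharpness]\label{prop:sharp}
For $d=p=1$ there is a sequence of problems as in Corollary~\ref{cor:box}, with $\Theta=0$, $\delta=h\to0$ and $k\to2\pi$, for which $s$ and $k\delta\sigma$ are bounded and $T$ is well defined but singular. Along this sequence $\eL\sL^{\theta}\to0$ for every $\theta<1/2$.
\end{proposition}

\begin{proof}
Take $\Omega=(0,1)$, $A=1$ and a uniform mesh with $h=1/(2M)$, where $M$ is large. Let $\Omega_1=(0,\frac12+h)$ and $\Omega_2=(\frac12-h,1)$. Put all eigenfunctions in the coarse space, so that $V_0=V$ and $\Theta=0$.

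The nodal vector $(\sin lt)_l$ solves the homogeneous discrete equation when $k^2=\mu(t)$, where
\[
\mu(t):=\frac6{h^2}\,\frac{1-\cos t}{2+\cos t}=\frac{t^2}{h^2}\Bigl(1+\frac{t^2}{12}+\dots\Bigr).
\]
The Dirichlet eigenvalues on $n$ consecutive elements are $\mu(r\pi/n)$, $1\le r<n$. The function $\sin((M-1)t)-2\sin((M+1)t)$ equals $\sin2t>0$ at $t=\pi/(M+1)$, and equals $\sin5t-2\sin3t<0$ at $t=\pi/(M+4)$. Let $t$ be a zero between these points, and set $k^2=\mu(t)$.

The interior, local and global problems have $n=M-1$, $M+1$ and $2M$ respectively, and none of them is resonant. Since $\mu(t)/t^2$ increases near $0$, we have $\sL,\sG\le CM$. By \eqref{eq:box}, $\eL^2\le C/M$. This proves the stated bounds.

Let $u$ have nodal values $u_l=u_{2M-l}=\sin lt$ for $0\le l\le M$. On $\Omega_1$, the function $u-T_1u$ solves the homogeneous equation and has the boundary value $u_{M+1}=2\sin((M+1)t)$. So its nodal values are $2\sin lt$. Thus $T_1u$ has nodal values $-u_l$ for $l\le M$ and $0$ otherwise, and $T_2u$ is its mirror image. It follows that $Tu=u+T_1u+T_2u=-u_M\phi_M$. Since $T\phi_M=3\phi_M$, the non-zero function $3u+u_M\phi_M$ lies in $\ker T$.
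\end{proof}

\begin{remark}\label{rem:old}
If $kH^f\le1$, the Friedrichs inequality gives $\eL\le kH^f$ and $\sL\le3$. The identity $J^{-1}=I+2J^{-1}K$ gives $\sG\le1+2k(1+\Cstab)$ once the discrete stability constant is at most $1+\Cstab$. This is the case for small $h$, as used in \cite{DFGL}. With $\eG\le1$ we obtain
\[
s\le\sqrt3\,kH^f+(\Theta\sG)^{1/2},\qquad\kappa\le4+\Theta^{1/2}\sG .
\]
So, for $k\ge1$ and bounded $C_f$, Theorem~\ref{thm:main} gives robust convergence under \eqref{eq:old}, whatever the overlap.
\end{remark}

In the remaining proofs we assume the hypotheses of Theorem~\ref{thm:main} with $s\le1/4$. The letter $C$ denotes constants that depend only on $d,p,\Lambda,\Theta_0$, and ``$s$ small'' means that $s$ lies below a constant of this kind.

\subsection{Local splittings and the adapted norm}

Apply Definition~\ref{def:eps} to each term of an optimal splitting of $z\in V$. Since $z_j^\circ\in V_j$ and $\nk{z_j^\circ}\le\nk{z_j}$, we get
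\begin{equation}\label{eq:poin}
k\|z^\circ\|\le\Lambda^{1/2}\eL\,[z].
\end{equation}
For $y\in Y$ we have $b(y,z)-(J_Yy,z)_{1,k}=b(y,z^\circ)=-2k^2(y,z^\circ)$. Therefore
\begin{equation}\label{eq:flux}
|b(y,z)-(J_Yy,z)_{1,k}|\le2\Lambda^{1/2}\eL\,\nk y\,[z]\qquad(y\in Y,\ z\in V).
\end{equation}
The following quantity controls both the local solves and the coarse approximation:
\[
\nu(u):=\max_{z\ne0}\frac{b(u,z)}{[z]}+\Theta^{1/2}\|u\|_{1,k,\omega}.
\]
It is a norm on $V$, and $|b(u,z)|\le\nu(u)[z]$.

\begin{lemma}\label{lem:nu}
The following estimates hold:
\begin{alignat}{2}
\nu(x)&\le C\bigl(\nk{Jx}+\Theta^{1/2}\eG\nk x\bigr)\qquad&&(x\in V),\label{eq:nux}\\
\nu(y)&\le C\bigl(\nk{J_Yy}+\eL\nk y\bigr)&&(y\in Y),\label{eq:nuy}\\
\nu(u)&\le C\ns u,\qquad\ns u\le C[u]&&(u\in V),\label{eq:nuu}\\
\nu(u)&\le Cs\,\ns u&&(u\in X_-).\label{eq:nuneg}
\end{alignat}
\end{lemma}

\begin{proof}
We have $|b(x,z)|\le\Lambda^{1/2}\nk{Jx}[z]$. From $x=Jx+2Kx$ we also get $\|x\|_{1,k,\omega}\le\nk{Jx}+2\eG\nk x$. This proves \eqref{eq:nux}. Estimate \eqref{eq:nuy} follows from \eqref{eq:flux}, because $y$ vanishes on $\omega$.

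Applying \eqref{eq:nux} and \eqref{eq:nuy} to the two terms in Lemma~\ref{lem:krein} gives $\nu(u)\le C(1+s)\ns u$. The second part of \eqref{eq:nuu} then follows from \eqref{eq:dual}.

Let $u=x+y\in X_-$ with $x\in U_-$, as in Lemma~\ref{lem:krein}. The space $U_-$ is invariant under $K=(I-J)/2$, and $K\ge1/2$ on it. Hence $x=K(K^{-1}x)$ satisfies
\[
\|u\|_{1,k,\omega}=\|x\|_{1,k,\omega}\le2\eG\nk x\le C\eG\sG^{1/2}\ns u .
\]
Put $g:=K^{-1}Jx$, so that $\nk g\le2\nk{Jx}$. Since $u$ is $b$-orthogonal to $Y$,
\[
b(u,z)=b(u,z^\circ)=(Kg,z^\circ)_{1,k}-2k^2(y,z^\circ)=k^2(g-2y,z^\circ).
\]
By \eqref{eq:rep} and \eqref{eq:poin}, the right-hand side is at most $C\sL^{1/2}\eL\ns u[z]$ in modulus. This proves \eqref{eq:nuneg}.
\end{proof}

\subsection{Approximation by the coarse space}

Equip $\mathcal E:=\mathcal E_1\times\dots\times\mathcal E_N$ with the inner product $\langle e,e'\rangle:=\sum_ib_i(e_i,e_i')$ and the induced norm $|e|$. Put $\Xi e:=\sum_i\Xi_ie_i$. For $u\in V$, let $Gu\in\mathcal E$ consist of the $\mathcal E_i$-components of $u|_{\Omega_i^c}$ in the eigenbasis, and set $R:=\Xi G$. By the partition of unity property, \eqref{eq:Cf} and \eqref{eq:high},
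\begin{equation}\label{eq:R}
u-Ru\in V_0,\qquad[\Xi e]\le\Theta^{1/2}|e| .
\end{equation}

\begin{lemma}[Stable decomposition]\label{lem:stable}
For all $u\in V$ we have $[Ru]\le C\nu(u)\le C\ns u$.
\end{lemma}

\begin{proof}
The eigenbasis is $b_i$-orthogonal, and $e_i-\Xi_ie_i$ vanishes on $\Omega_i^c\setminus\omega$. Hence, for $e\in\mathcal E$,
\begin{equation}\label{eq:key}
\langle Gu,e\rangle=\sum_ib_i(u,e_i)=b(u,\Xi e)+\sum_ib_{\Omega_i^c\cap\omega}(u,\,e_i-\Xi_ie_i).
\end{equation}
By \eqref{eq:high} and $\tau^{-1}\le\Theta_0$, the last sum is at most $C\|u\|_{1,k,\omega}|e|$ in modulus. Taking $e=Gu$ gives $|Gu|\le\Theta^{1/2}\nu(u)+C\|u\|_{1,k,\omega}$. Multiply by $\Theta^{1/2}$ and use \eqref{eq:R} and \eqref{eq:nuu}.
\end{proof}

On $V_-$ the remainder is not only bounded but small. For the interior modes the proof uses the Sylvester equation argument of Davis and Kahan \cite{DK}.

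\begin{lemma}[Approximation of the negative subspace]\label{lem:neg}
For all $u\in V_-$ we have $[Ru]\le Cs\ns u$.
\end{lemma}

\begin{proof}
For $u\in X_-$, combine Lemma~\ref{lem:stable} with \eqref{eq:nuneg}. Since $X_-$ and $Y_-$ are $*$-orthogonal, it remains to treat $Y_-$.

Define an operator $\mathcal C$ on $\mathcal E$ by $\langle\mathcal Ce,e'\rangle=\sum_ic_i(e_i,e_i')$. It is self-adjoint and $0\le\mathcal C\le\Theta_0$. For $y\in Y$, equation \eqref{eq:key}, the $c_i$-orthogonality of the eigenbasis and the identity $\Xi_iy=y$ on $\Omega_i^c$ give
\[
\langle Gy,e\rangle=b(y,\Xi e),\qquad\langle\mathcal CGy,e\rangle=\sum_ic_i(y,e_i)=(y,\Xi e)_{1,k}.
\]
By \eqref{eq:flux} and \eqref{eq:R}, the operator $F:=G-\mathcal CGJ_Y$ on $Y$ therefore satisfies $|Fy|\le C\eL\nk y$. Rearranging its definition,
\[
G=(I+\mathcal C)^{-1}F+(I+\mathcal C)^{-1}\mathcal C\,G\,(I+J_Y)\qquad\text{on }Y .
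\]
The operator $I+J_Y$ maps $Y_-$ into itself with norm at most $1$, and $(I+\mathcal C)^{-1}\mathcal C$ has norm at most $\Theta_0/(1+\Theta_0)$. So the norm of $G:(Y_-,\nk\cdot)\to\mathcal E$ is at most $(1+\Theta_0)C\eL$. Finally, $\nk y\le\sL^{1/2}\ns y$ on $Y_-$, and \eqref{eq:R} completes the proof.
\end{proof}

\begin{remark}[Size of the coarse space]\label{rem:dim}
By \eqref{eq:high}, $|Gu|^2\le\Lambda(2+\beta/\tau)\nk u^2$ and $\nk{Ru}^2\le\Lambda\tau^{-1}|Gu|^2$. Hence $V_0=V$ as soon as $\tau>\Lambda^2(2+\beta/\tau)$. In particular, for large $k$ the tolerance in \eqref{eq:old} makes the coarse space the whole space.

Suppose instead that the covers coincide and that exactly the eigenvalues below $\tau_0<1$ are selected. The form $b_i-\tau_0c_i$ is negative definite on the span of the selected eigenfunctions. On $Y_i$ it equals $(1-\tau_0)(A\nabla\cdot,\nabla\cdot)-(1+\tau_0)k^2(\cdot,\cdot)$. The Dirichlet Laplacian on $D$ has at most $C(d)\mu^{d/2}|D|$ eigenvalues below $\mu$ \cite{LY}. Therefore
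\[
m_i\le(\dim\widetilde V_i-\dim Y_i)+C(d,\tau_0)\,k^d\,|\Omega_i^c| .
\]
The first term counts the unknowns in the overlap zone of $\Omega_i^c$.
\end{remark}

\subsection{Solvability and stability of the local problems}

Let $X_j:=X\cap V_j$. Then $V_j=Y_j\oplus X_j$, and the sum is $b$-orthogonal.

\begin{lemma}\label{lem:loc}
For $v\in X_j$,
\begin{equation}\label{eq:coer}
\tfrac12\nk{v^\circ}^2\le b(v,v)\le\tfrac32\nk{v^\circ}^2,\qquad\nk v\le2\kappa\nk{v^\circ}.
\end{equation}
Consequently $T_1,\dots,T_Q$ are well defined, and
\begin{equation}\label{eq:onelevel}
\sum_jT_j=T_Y+S,\qquad S:=\sum_jT_{X_j}.
\end{equation}
\end{lemma}

\begin{proof}
We have $v=v^\circ-y$ with $y:=T_Yv^\circ$. For $y'\in Y$,
\[
(J_Yy,y')_{1,k}=b(v^\circ,y')=-2k^2(v^\circ,y').
\]
Thus $\nk{J_Yy}\le2\eL\nk{v^\circ}$ and $\nk y\le2\eL\sL\nk{v^\circ}$, which gives the last inequality in \eqref{eq:coer}. By \eqref{eq:schur},
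\[
\bigl|b(v,v)-\nk{v^\circ}^2\bigr|\le2k^2\|v^\circ\|^2+|b(y,y)|\le6\eL^2\sL\nk{v^\circ}^2\le\tfrac12\nk{v^\circ}^2 .
\]
So $b$ is positive definite on $X_j$. It is non-degenerate on $Y_j$ by Assumption~\ref{ass:inv}. Hence $T_j=T_{Y_j}+T_{X_j}$ exists, and $\sum_jT_{Y_j}=T_Y$.
\end{proof}

\begin{lemma}[Stability of $S$]\label{lem:S}
For all $u\in V$,
\[
\ns{Su}\le C\ns u,\qquad\ns{SQ_-u}\le Cs\ns u,\qquad\nk{Su}\le C\kappa\ns u .
\]
\end{lemma}

\begin{proof}
Put $v_j:=T_{X_j}u$, $z:=\sum_jv_j^\circ$ and $\eta^2:=\sum_j\nk{v_j^\circ}^2$. Then $[z]\le\eta$ and $Su=z-T_Yz$. By \eqref{eq:coer},
\[
\tfrac12\eta^2\le\sum_jb(v_j,v_j)=b(u,Su)=b(u-T_Yu,z)\le\nu(u-T_Yu)\,\eta .
\]
Lemma~\ref{lem:nu} gives $\eta\le C\ns u$. If $u\in V_-$, then $u-T_Yu\in X_-$, and the same lemma gives $\eta\le Cs\ns u$. The claims follow from $\ns{Su}\le\ns z\le C\eta$ and $\nk{Su}\le2\kappa\Lambda^{1/2}\eta$.
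\end{proof}

\subsection{Solvability and stability of the coarse problem}

Let $W:=\{w\in V:b(w,z)=0\text{ for all }z\in V_0\}$, and let $Q_0$ be the $*$-orthogonal projector onto $V_0$. The next lemma is a Schatz-type duality argument in the adapted norm.

\begin{lemma}\label{lem:coarse}
If $s$ is small, then $T_0$ is well defined. Moreover, $T_W=I-T_0$ satisfies, for all $u\in V$,
\[
\ns{T_Wu}\le2\ns u,\qquad\ns{(T_0-Q_0)u}\le Cs\ns u,\qquad\nk{T_Wu}+\nk{T_YT_Wu}\le C\kappa\ns u .
\]
\end{lemma}

\begin{proof}
Let $w\in W$ and $\psi\in V$. By \eqref{eq:R} and \eqref{eq:nuu},
\begin{equation}\label{eq:galerkin}
|b(\psi,w)|=|b(R\psi,w)|\le C\,[R\psi]\,\ns w .
\end{equation}
For $\psi=Q_-w$ the left-hand side equals $\ns{Q_-w}^2$. So Lemma~\ref{lem:neg} gives $\ns{Q_-w}\le Cs\ns w$, and for small $s$
\[
b(w,w)=\ns w^2-2\ns{Q_-w}^2\ge\tfrac12\ns w^2 .
\]
In particular $V_0\cap W=\{0\}$, which means that $T_0$ is well defined.

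From now on let $w=T_Wu$. Then $\frac12\ns w^2\le b(w,w)=b(u,w)\le\ns u\ns w$, which is the first estimate. Since $\Sigma w$ is $*$-orthogonal to $V_0$,
\[
(T_0-Q_0)u=-Q_0w=-2Q_0Q_-w ,
\]
and the second estimate follows.

For the third, take $\psi=J^{-1}w$ in \eqref{eq:galerkin}. Then $b(\psi,w)=\nk w^2$, and $[R\psi]\le C\kappa\nk w$ by Lemma~\ref{lem:stable} and \eqref{eq:nux}. So $\nk w\le C\kappa\ns w$. Likewise, take $\psi=J_Y^{-1}T_Yw$. Then $b(\psi,w)=\nk{T_Yw}^2$, and $[R\psi]\le C\kappa\nk{T_Yw}$ by Lemma~\ref{lem:stable} and \eqref{eq:nuy}. So $\nk{T_Yw}\le C\kappa\ns w$.
\end{proof}

\section{Proof of the main result}

One more lemma collects what is needed about $T$.

\begin{lemma}\label{lem:T}
Let $s$ be small.
\begin{enumerate}
\item[\textup{(i)}] There is a $*$-self-adjoint operator $\widetilde T$ with $\ns{T-\widetilde T}\le Cs$ whose spectrum lies in $[\gamma_1,\gamma_2]$. The positive numbers $\gamma_1,\gamma_2$ depend only on $d,p,\Lambda,\Theta_0$.
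\item[\textup{(ii)}] The polynomial $q(t):=(t-1)(t-2)$ satisfies, for all $u\in V$,
\[
\nk{q(T)u}\le C\kappa\ns u,\qquad\ns{q(T)u}\le C\kappa\nk u .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: the comparison operator.}
By \eqref{eq:onelevel}, $T=T_0+T_Y+S$. Define
\[
\widetilde T:=Q_0+T_Y+S\Sigma .
\]
Then $T-\widetilde T=(T_0-Q_0)+2SQ_-$, whose $*$-norm is at most $Cs$ by Lemmas~\ref{lem:S} and \ref{lem:coarse}. Also $\ns{\widetilde T}\le2+\ns S\le C$. From $(S\Sigma u,v)_*=b(S\Sigma u,\Sigma v)$ we obtain
\begin{equation}\label{eq:form}
(\widetilde Tu,v)_*=(Q_0u,Q_0v)_*+(T_Yu,T_Yv)_*+\sum_jb(T_{X_j}\Sigma u,\,T_{X_j}\Sigma v).
\end{equation}
So $\widetilde T$ is $*$-self-adjoint. It is non-negative because $b$ is positive definite on each $X_j$.

\medskip\noindent
\textit{Step 2: the lower bound.}
We use the standard stable splitting argument \cite[Chapter~2]{TW}. Let $z:=Ru=\sum_jz_j$ be an optimal splitting, and put
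\[
z_0:=u-z\in V_0,\qquad y:=T_Yz,\qquad v_j:=z_j-T_Yz_j\in X_j .
\]
Then $u=z_0+y+\sum_jv_j$ and $v_j^\circ=z_j^\circ$. By \eqref{eq:nuu}, \eqref{eq:coer} and Lemma~\ref{lem:stable},
\[
\ns{z_0}^2+\ns y^2+\sum_jb(v_j,v_j)\le C\bigl(\ns u^2+[z]^2\bigr)\le C\ns u^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:form} now give
\[
\ns u^2=(Q_0u,z_0)_*+(T_Yu,y)_*+\sum_jb(T_{X_j}\Sigma u,v_j)\le C\,(\widetilde Tu,u)_*^{1/2}\,\ns u .
\]
This completes the proof of (i).

\medskip\noindent
\textit{Step 3: changing the norm.}
We have $T-I=T_Y+S-T_W$. Since $T_Y^2=T_Y$ and $T_YS=0$, it follows that $T_Y(T-2I)=-T_YT_W$. Hence
\[
q(T)=-T_YT_W+(S-T_W)(T-2I).
\]
The operator $T-2I$ has $*$-norm at most $C$. By Lemmas~\ref{lem:S} and \ref{lem:coarse}, each of $T_YT_W$, $S$ and $T_W$ maps $(V,\ns\cdot)$ to $(V,\nk\cdot)$ with norm at most $C\kappa$. This proves the first inequality in (ii).

The operator $T$ is symmetric with respect to $b$. So \eqref{eq:dual} gives
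\[
\ns{q(T)u}=\max_{v\ne0}\frac{b(u,q(T)v)}{\ns v}\le\nk u\max_{v\ne0}\frac{\nk{q(T)v}}{\ns v}\le C\kappa\nk u ,
\]
which is the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The local and coarse matrices are invertible by Lemmas~\ref{lem:loc} and \ref{lem:coarse}. Choose a polynomial $P$ with $P(0)=1$ and $|P|\le1/4$ on $[\gamma_1,\gamma_2]$, for example a scaled Chebyshev polynomial, and let $n_0$ be its degree. It depends only on $\gamma_1$ and $\gamma_2$. By Lemma~\ref{lem:T}(i), $\ns{P(\widetilde T)}\le1/4$ and $\ns{P(T)-P(\widetilde T)}\le Cs$. We may therefore fix $s_0$ so that $\ns{P(T)}\le1/2$ for $s\le s_0$.

Let $m\ge4$ and $n:=\lfloor(m-4)/n_0\rfloor$. The polynomial $\frac14q^2P^n$ has degree at most $m$ and takes the value $1$ at $0$. Let $r\in V$ be the function with coefficient vector $\mathbf r^{(0)}$. The minimising property of GMRES and Lemma~\ref{lem:T}(ii) give
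\[
\res m\le\tfrac14\nk{q(T)P(T)^nq(T)r}\le C\kappa\,2^{-n}\ns{q(T)r}\le C\kappa^2\,2^{-n}\res0 .
\]
Since $n\ge m/n_0-5$, this is \eqref{eq:gmres}. For $m<4$ the estimate holds with any $C_0\ge8$, because GMRES residuals do not increase.
\end{proof}

\end{document}
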